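# BOUNDING THE GAIN FROM BETTING DIRECTLY ON SMOOTHING CERTIFICATES

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized smoothing certificate can be established by plugging in a confidence bound for each statistic it reads, or by betting directly against its failure. We determine the largest possible speed-up of any test over the best plug-in. We work with i.i.d. scores, threshold 1/2 and a fixed radius, to first order as the error level α tends to zero. Among inputs on which the best plug-in needs at most $n\log(1/\alpha)$ evaluations, the largest speed-up for the mean–variance certificate is asymptotic to $A\sqrt n$, with $A$ explicit. For the CDF certificate on a uniform grid of $K$ cells, it is asymptotic to $\log\min\{K,\sqrt n\}$ as $K$ and $n$ grow. Explicit bets attain both asymptotics, even against plug-ins that spend all of α on every statistic. Moreover, no sound procedure that reads only the scores gains more than a logarithmic factor over the best plug-in for the undiscretized CDF certificate. We also prove weaker bounds at fixed α.

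## 1 Introduction

Randomized smoothing guarantees robustness through a functional of the law of a model's score under Gaussian input noise. The Neyman–Pearson (NP) certificate reads the mean of this law (Cohen et al., 2019). The variance certificate (VC) reads its mean and variance (Schuchardt et al., 2023), and the CDF certificate reads its distribution function on a grid (Kumar et al., 2020). The law is unknown, and each draw from it costs one model evaluation.

A *plug-in* bounds each of these statistics and substitutes the bounds into the certificate. The paper *Certifying Robustness by Betting* (Anonymous, 2027; CRB below) instead tests the failure of the certificate directly. It reports median single-class speed-ups of 1.5–2.4 over confidence-sequence plug-ins, and its § B.4 leaves a theoretical comparison with plug-ins open. The experiments cannot tell whether better plug-ins would close this gap or better bets would widen it.

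We compare the best procedure of each kind. As $\alpha\downarrow0$, their costs are $\log(1/\alpha)/I$ and $\log(1/\alpha)/J$ for two rates $I\ge J$ that depend on the score law (§ 3). We find the largest ratio $I/J$ among laws with $J\ge1/n$, at threshold $1/2$ and any fixed radius.

We make three contributions. (i) *A square-root law for VC*: the largest speed-up is asymptotic to $A_\rho\sqrt n$, and we compute $A_\rho$. (ii) *A logarithmic law for CDF*: it is at most $2+\frac12\log(2n)$ on every grid, and asymptotic to $\log\min\{K,\sqrt n\}$ on uniform grids. The certificate with two statistics can therefore gain far more than the certificate with arbitrarily many (§ 4). (iii) *A ceiling for score-based certification*: the logarithmic bound also limits every sound procedure that reads only the scores, whichever certificate it uses, relative to the best undiscretized CDF plug-in (§ 6).

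## 2 Related work

**Smoothing certificates.** Kumar et al. (2020) substitute a confidence band into the CDF certificate. Voráček (2024) uses confidence sequences for the hard-label mean. CRB constructs quadratic witnesses for VC and tangent witnesses for CDF, and our examples bet with witnesses of these two forms. For related risk functionals, Snell et al. (2023) substitute bands of Berk–Jones type (Berk & Jones, 1979; Owen, 1995). Chen et al. (2025) observe that this is conservative and measure the loss experimentally.

**Sequential testing and quantization.** The optimal rate of an unrestricted test is well understood (Wald, 1947; Agrawal et al., 2026), as is its duality with betting (Larsson et al., 2025). Lindon (2026) shows in linear models that a joint test grows at least as fast as the best coordinate test. The closest work to our CDF bounds is that of Bhatt et al. (2021) and Pensia et al. (2023). For two simple hypotheses, one threshold retains an inverse-logarithmic fraction of the squared Hellinger distance, and this is tight up to constants. Our $\log n$ reflects the same phenomenon, and our example likewise spreads information over many scales. We treat composite nulls in Kullback–Leibler divergence, find the leading constant, and determine the effect of the grid. The proof adapts the integral representation of that divergence in Sason & Verdú (2016).

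## 3 Plug-ins as sequential tests

Scores $X_1,X_2,\ldots\in[0,1]$ are i.i.d. with law $P$, mean $M_P$, variance $V_P$ and CDF $F_P$. Fix the ratio $\rho=r/\sigma>0$ of radius to noise level, and set
$$T(u)=\Phi(\Phi^{-1}(u)+\rho),\quad q=\Phi(-\rho),\quad \gamma=e^{\rho^2/2},\quad \kappa=\sqrt{\gamma^2-1},\quad L=\log(1/\alpha).$$
The certificates are
$$\mathrm{Cert}_{\rm VC}(P)=M_P-\kappa\sqrt{V_P},\qquad \mathrm{Cert}_{\rm CDF}(P)=\int\{1-T(F_P(x))\}\,\nu(dx).$$
For a grid $0=b_0<\dots<b_K=1$ we take $\nu=\sum_{i=1}^{K-1}(b_i-b_{i-1})\delta_{b_i}$. We write $K=\infty$ when $\nu$ is Lebesgue measure on $[0,1)$. The bad null is $H=\{Q:\mathrm{Cert}(Q)\le1/2\}$. It is weakly compact, because $M_Q$ and $V_Q$ are continuous in $Q$ and $F_Q(x)$ is upper semicontinuous.

**Procedures.** A *level-α test* is a stopping time $N$ with $\mathbb P_Q(N<\infty)\le\alpha$ for every $Q\in H$. A *plug-in* maintains a lower bound on the mean and an upper bound on the variance (VC), or upper bounds on the CDF values (CDF). For $K=\infty$ the bound is nondecreasing in $x$. Under every law, all bounds must hold at all times with probability at least $1-\alpha$. The plug-in stops when substitution gives a value above $1/2$. The bounds may otherwise use the data in any way.

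**Rates.** Move each statistic *separately* to its worst value over $\{Q:\mathrm{KL}(P\|Q)\le\eta\}$, and let $G_P(\eta)$ be the resulting certificate. With $\mathrm{kl}$ the binary divergence, the worst value of the CDF at $x$ is $\psi_\eta(F_P(x))$, where
$$\psi_\eta(u)=\max\{v\in[u,1]:\mathrm{kl}(u,v)\le\eta\}.$$
For $P\notin H$, set $I(P)=\inf_{Q\in H}\mathrm{KL}(P\|Q)$, and let $J(P)$ be the unique solution of $G_P(J)=1/2$ (§ A.2). Then $0<J\le I$.

**Proposition 1 (First-order costs).** *Fix $P\notin H$ and let $\alpha\downarrow0$.*

*(i) Every family of level-α tests has $\mathbb P_P(N\le cL)\to0$ for $c<1/I(P)$.*

*(ii) Every family of plug-ins has $\mathbb P_P(N\le cL)\to0$ for $c<1/J(P)$, even if each bound is allowed its own failure probability α.*

*(iii) Some family of tests and some family of plug-ins, both independent of $P$, have $\mathbb P_P(N\le cL)\to1$ for $c>1/I(P)$ and $c>1/J(P)$, respectively.*

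The proof in § A.2 uses standard arguments. The quantity we study is the *largest speed-up*
$$\Gamma(n)=\sup\{I(P)/J(P):\ P\notin H,\ J(P)\ge1/n\}.$$

We use the variational formula (Donsker & Varadhan, 1975)
$$\mathrm{KL}(P\|Q)=\sup_e\{\mathbb E_P\log e-\mathbb E_Qe+1\}.\tag{1}$$
The supremum may range over bounded nonnegative $e$, or only over continuous positive $e$. A *constant bet* is a bounded factor $e\ge0$ with $\mathbb E_Qe\le1$ on $H$. Stopping when $\prod_{s\le t}e(X_s)\ge1/\alpha$ is a level-α test by Ville's inequality. Its growth rate $g=\mathbb E_P\log e$ is at most $I(P)$ by (1).

## 4 The largest speed-up of a direct test

**NP.** There is one statistic, so $I=J$ and direct testing gains nothing to first order.

**VC.** Two statistics already permit a polynomial gain.

**Proposition 2 (Square-root law).** *For VC and fixed $\rho>0$, as $n\to\infty$,*
$$\Gamma(n)\sim A_\rho\sqrt n,\qquad A_\rho=\frac{\sqrt2\,\kappa}{\gamma^3(\gamma+1)}.$$

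The extremal law has two atoms. For a small margin $\epsilon>0$, put
$$y=\frac{1/2-\epsilon}{\gamma(\gamma+1)},\quad a=1-2\gamma y,\quad p=\frac{\gamma-1}{2\gamma},\quad P_\epsilon=(1-p)\delta_a+p\delta_1.\tag{2}$$
In § B we show that its certificate is $1/2+\epsilon$ and that
$$e(x)=1+\frac{2y\epsilon+(x-a)(1-x)}{a}\tag{3}$$
is a constant bet. This factor takes the same value at both atoms. Capital therefore grows deterministically and reaches $1/\alpha$ after $\Theta(L/\epsilon)$ draws. A plug-in needs order $L/\epsilon^2$, because it cannot use the cancellation between the fluctuations of the mean and of the standard deviation. At $\rho=1/2$ and $\epsilon=\alpha=10^{-3}$, the bet stops after about 8,900 draws, while $L/J\approx6.7\times10^5$.

**CDF.** Here the gain is at most logarithmic, however many statistics are read.

**Proposition 3 (Logarithmic ceiling).** *For the CDF certificate with any $\rho>0$ and any grid, including $K=\infty$, every $P\notin H$ satisfies*
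$$\frac{I(P)}{J(P)}\le2+\frac12\log\frac{4q}{J(P)}.$$

**Proposition 4 (Sharp law on uniform grids).** *Fix $\rho>0$ and take $b_i=i/K$, or $K=\infty$. As $m=\min\{K,\sqrt n\}\to\infty$, we have $\Gamma(n)\sim\log m$.*

We prove Prop. 3 in § 5 and Prop. 4 in § C. Constant bets attain the asymptotics in both Prop. 2 and Prop. 4.

For scale, take CRB's level $\alpha=10^{-3}$ and any law with $L/I\le10^4$, its evaluation budget. Prop. 3 gives $I/J<6.7$ at $\rho=1/2$ and $I/J<3.7$ at $\rho=3$. These numbers compare first-order rates with those of the best plug-in, so gaps to a particular plug-in can be larger.

**Error splitting.** CRB names the avoided split of α as one source of power. By Prop. 1, that split has no first-order cost. The gains above arise because a plug-in combines worst cases that belong to different laws.

## 5 A band inequality for monotone nulls

The ceiling uses few properties of smoothing. For $q\in(0,1/2]$, call a set $H$ of laws on $[0,1]$ a *monotone null* if it is convex, weakly closed, closed under passing to stochastically smaller laws, and contains $(1-q)\delta_1+q\delta_0$. Every CDF null qualifies, since $T$ is increasing and concave with $T(q)=1/2$. Set $\bar e=1/(1-q)\le2$ and
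$$\Delta_\eta(u)=\min\Big\{\sqrt{2\eta u}+\eta,\ \sqrt{2\eta(1-u)},\ \sqrt{\eta/2}\Big\}.$$

**Proposition 5 (Band inequality).** *Let $H$ be a monotone null and $0<\eta<2q$. If some $Q\in H$ satisfies $F_Q\le F_P+\Delta_\eta(F_P)$, then*
$$I(P)\le\Lambda(\eta):=\eta\Big\{2+\frac12\log\frac{4q}\eta\Big\}.$$

*Proof.* The expression in (1) is concave and continuous in the continuous positive function $e$. It is affine and continuous in $Q$, and $H$ is compact and convex. The minimax theorem (Sion, 1958) therefore exchanges the infimum over $H$ with the supremum over $e$. Dividing $e$ by its largest mean on $H$, and using $\log c\le c-1$, shows that $I(P)$ is the supremum of $\mathbb E_P\log e$ over continuous positive constant bets.

We may take $e$ nondecreasing. Indeed, send $x$ to the smallest maximizer of $e$ on $[0,x]$. This map is monotone and moves mass downward, so it preserves $H$. Hence $x\mapsto\max_{[0,x]}e$ is again a constant bet. For nondecreasing $e$, the constraint at $(1-q)\delta_1+q\delta_0$ gives $e\le\bar e$. Thus
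$$\mathbb E_P\log e=\log\bar e-\int_0^{\bar e}P(e\le y)\frac{dy}y,\qquad \bar e-1\le\int_0^{\bar e}Q(e\le y)\,dy.$$
Each set $\{e\le y\}$ is empty or of the form $[0,x]$. Add $\lambda>0$ times the inequality to the identity and rescale $y$ to obtain
$$I(P)\le\log\bar e-\lambda(\bar e-1)+\int_0^{\lambda\bar e}\sup_{x\in\mathbb R}\Big\{F_Q(x)-\frac{F_P(x)}y\Big\}dy.\tag{4}$$
For $\lambda=1$ this reads
$$I(P)\le\int_0^{\bar e}\sup_xh_y(F_P(x),F_Q(x))\,dy,\qquad h_y(u,v)=v-\frac uy-\Big(1-\frac1y\Big)_+.\tag{5}$$
Both inequalities hold for every $Q\in H$. With $z=|1-1/y|$,
$$h_y(u,v)=\begin{cases}v-u-zu,&y<1,\quad |dy|=dz/(1+z)^2,\\ v-u-z(1-u),&y>1,\quad dy=dz/(1-z)^2.\end{cases}\tag{6}$$
Put $z_0=\sqrt{\eta/2}$. Since $\sqrt{2\eta u}-zu\le z_0^2/z$, the hypothesis on $Q$ bounds $h_y$ by $\eta+\min\{z_0,z_0^2/z\}$ for $y<1$, and by $\min\{z_0,z_0^2/z\}$ for $y>1$.

If $z_0\le q$, integrating these bounds in (5) gives
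$$I(P)\le\eta+z_0^2\log\frac{1+z_0}{z_0}+z_0^2\Big\{\bar e+\log\frac{q\bar e(1-z_0)}{z_0}\Big\}\le\eta\Big\{1+\frac{\bar e}2+\frac12\log\frac{2q\bar e}\eta\Big\}\le\Lambda(\eta).$$

If $z_0>q$, put $\delta=\eta/(2q)<1$ and use (4) with $\lambda=(1-\delta)/\bar e$. Since $\log\bar e\le q+q^2$, the terms outside the integral are at most $q^2+\delta q\le\eta$. The integral is at most
$$\int_0^{1-\delta}\Big\{\eta+\frac{\eta y}{2(1-y)}\Big\}dy\le\frac\eta2+\frac\eta2\log\frac{2q}\eta.$$
The sum is again at most $\Lambda(\eta)$. □

*Proof of Prop. 3.* Since $(1-q)P+q\delta_0\in H$, we have $J\le I\le\log\bar e<2q$. The law with CDF $\psi_J(F_P)$ on $[0,1]$ has certificate $G_P(J)=1/2$, so it lies in $H$. By Lemma 1(ii) in § A.1, it satisfies the hypothesis of Prop. 5 with $\eta=J$. □

## 6 Fixed error levels and other certificates

The separations do not require a vanishing error level.

**Proposition 6 (Separation at a fixed level).** *In the settings of Prop. 2 and Prop. 4, there are laws with $J\ge1/n$, and constant bets tuned to them, with the following property. For every $\alpha\le10^{-3}$, the median stopping time of every plug-in is at least $(1/40-o(1))\Gamma(n)$ times the mean stopping time of the bet. The plug-in may also be tuned to the law.*

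The proof is in § D. For a converse, call a stopping rule *sound* if it reads only the scores and stops with probability at most α on every base model whose smoothed score is at most $1/2$ somewhere in the ball. This covers CRB's single-class tests, and tests of any other valid certificate computed from the score law. We compare such rules with the Berk–Jones band around the empirical CDF,
$$\overline F_t=\psi_{\eta_t}(\widehat F_t),\qquad \eta_t=t^{-1}\log(2t^3/\alpha).\tag{7}$$

**Proposition 7 (One band against every sound rule).** *(i) Every sound rule is a level-α test of the CDF null with $K=\infty$. Prop. 3 therefore bounds its first-order speed-up over the best plug-in for that null.*

*(ii) The band (7) defines a plug-in for that null. Suppose a sound rule has mean stopping time at most $nL$ under $P$. Then, with probability at least $1-\alpha$, this plug-in stops by any time $t$ satisfying*
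$$t\ge4n\{3+\log(4qn)\}\log(2t^3/\alpha).$$

*Proof.* (i) This is the usual tightness argument for the CDF certificate. Given $Q$ and an input $\boldsymbol x$, take $f(\boldsymbol w)=F_Q^{-1}(\Phi((w_1-x_1)/\sigma))$. Its score law at $\boldsymbol x$ is $Q$. At $\boldsymbol x-r\boldsymbol e_1$ its score CDF is $T(F_Q)$, so its smoothed score there is $\mathrm{Cert}_{\rm CDF}(Q)$.

(ii) Write the scores as quantile transforms of independent uniforms. If the band fails at time $t$, then for some $k\in\{0,\dots,t-1\}$ at most $k$ uniforms lie below $\psi_{\eta_t}(k/t)$. By Chernoff's bound this has probability at most $te^{-t\eta_t}=\alpha/(2t^2)$. Summing over $t$ proves validity.

Now fix $t$. By the mirror argument, with probability at least $1-\alpha$ we have $\mathrm{kl}(\widehat F_t,F_P)\le\eta_t$ wherever $\widehat F_t>F_P$. On this event put $u=F_P(x)$ and $v=\max\{u,\widehat F_t(x)\}$. Lemma 1(ii) gives
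$$\overline F_t(x)\le\psi_{\eta_t}(v)\le u+\Delta_{\eta_t}(u)+\Delta_{\eta_t}(v)\le u+\Delta_{4\eta_t}(u).$$
The last step holds for each of the three terms defining $\Delta$, because $u\le v\le(\sqrt u+\sqrt{\eta_t})^2$.

Every level-α test has $\mathbb E_PN\ge L/I(P)$ (Wald, 1947; Agrawal et al., 2026, Theorem 3.1). Hence $1/n\le I<2q$. With $R=3+\log(4qn)$, the assumption on $t$ gives $4\eta_t\le1/(nR)<2q$. If the plug-in has not stopped, the law with CDF $\overline F_t$ lies in $H$. Prop. 5 then gives
$$I\le\Lambda\Big(\frac1{nR}\Big)=\frac{1+R+\log R}{2nR}<\frac1n,$$
a contradiction. □

In particular, the square-root advantage of a VC bet drops to at most a logarithm, to first order, once the baseline bounds the whole CDF. The band (7) does not depend on $\rho$, so it also certifies all radii simultaneously.

**Multiclass margins.** The first-order upper bounds carry over to CRB's pairwise softmax margins, for any fixed number of classes. Write $I_B,J_B$ for the rates of the margin against competitor $B$. Running one optimal plug-in per pair costs $L/\min_BJ_B$ to first order. Any law for one margin lifts to the simplex at the same divergence: keep the conditional law given that margin, and where it is undefined put all mass on the two classes. Every test of the union null therefore costs at least $L/I_B$ for each $B$. The speed-up is at most $I_B/J_B$ at the competitor minimizing $J_B$.

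## 7 Conclusion

At threshold $1/2$ and to first order in $\log(1/\alpha)$, direct tests can beat every plug-in by an unbounded factor for both VC and CDF. The largest factor is $A_\rho\sqrt n$ for VC and $\log\min\{K,\sqrt n\}$ for CDF on uniform grids, asymptotically. Witnesses of CRB's forms already attain these worst-case gains. A first-order gain beyond a logarithm over the best undiscretized CDF plug-in requires more than the i.i.d. scores, or assumptions on the model.

## A Proofs for the first-order costs

### A.1 Deviation bounds

These Bernstein-type bounds are standard; we include short proofs.

**Lemma 1.** *(i) If $0\le\varphi\le1$ and $\mathrm{KL}(P\|Q)\le\eta$, then $|\mathbb E_Q\varphi-\mathbb E_P\varphi|\le\sqrt{2\eta\operatorname{Var}_P\varphi}+\eta$.*

*(ii) If $u\le v$ and $\min\{\mathrm{kl}(u,v),\mathrm{kl}(v,u)\}\le\eta$, then $v-u\le\Delta_\eta(u)$.*

*Proof.* (i) Put $Z=\pm(\varphi-\mathbb E_P\varphi)$ and take $0<\lambda<1$. Apply (1) to $e=1-\lambda Z$, using $\log(1-\lambda Z)\ge-\lambda Z-\lambda^2Z^2/\{2(1-\lambda)\}$. This gives $\mathbb E_QZ\le\eta/\lambda+\lambda\operatorname{Var}_P\varphi/\{2(1-\lambda)\}$. Take the infimum over $\lambda$.

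(ii) We have
$$\mathrm{kl}(u,v)=\int_u^v\frac{w-u}{w(1-w)}dw,\qquad \mathrm{kl}(v,u)=\int_u^v\frac{v-w}{w(1-w)}dw.\tag{8}$$
Bounding $w(1-w)$ by $1-u$ and by $1/4$ gives the last two terms of $\Delta_\eta$. Since $1/w$ decreases, both integrals are also at least $\int_u^v(w-u)\,dw/w=d-u\log(1+d/u)$, where $d=v-u$. This increases in $d$. It is at least $\eta$ at $d=\sqrt{2\eta u}+\eta$, because $\log(1+z+z^2/2)\le z$ for $z=\sqrt{2\eta/u}$. For $u=0$ it equals $d$. □

### A.2 Proof of Prop. 1

We first check that $J$ is well defined. For VC, the worst mean is convex in $\eta$ and the worst variance is concave. Both are continuous at zero by Lemma 1(i), hence continuous. Mixing with $\delta_0$ shows that raising $\eta$ by $\delta$ multiplies the worst mean by at most $e^{-\delta}$.

For CDF, data processing bounds $F_Q(x)$ by $\psi_\eta(F_P(x))$. Reweighting $P$ on the two sides of $x$ attains this bound, with an atom added at zero if $F_P(x)=0$. The map $\psi_\eta(u)$ is continuous and nondecreasing in $u$. For $u<1$ it increases continuously and strictly to 1 in $\eta$.

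In both cases $G_P$ is continuous, strictly decreasing while positive, and eventually below $1/2$. Also $G_P(\mathrm{KL}(P\|Q))\le\mathrm{Cert}(Q)$, which gives $J\le I$.

(i) Let $t=\lfloor cL\rfloor$ and $\mathrm{KL}(P\|Q)<\eta'<1/c$. If an event $E$ is determined by time $t$ and $\mathbb P_Q(E)\le\alpha$, then
$$\mathbb P_P(E)\le\alpha e^{t\eta'}+\mathbb P_P\Big(\sum_{s\le t}\log\frac{dP}{dQ}(X_s)>t\eta'\Big)\to0.\tag{9}$$
Apply this to $E=\{N\le t\}$ and a suitable $Q\in H$.

(ii) Take $J<\eta<1/c$, so that $G_P(\eta)<1/2$. Suppose there are finitely many statistics. For each $i$ choose $Q_i$ with $\mathrm{KL}(P\|Q_i)\le\eta$, such that substituting the $i$th statistic of $Q_i$ for every $i$ gives a value below $1/2$. The plug-in can stop only if, for some $i$, its $i$th bound excludes $Q_i$. That event has probability at most α under $Q_i$. Apply (9) and a union bound.

For $K=\infty$, choose a finite grid on which the left Riemann sum for $G_P(\eta)$ is below $1/2$. The band is monotone, so the same argument applies at these points.

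(iii) Let a superscript $k=\lceil\sqrt L\rceil$ denote rounding up to multiples of $1/k$. With $\widehat P_t$ the empirical law, set
$$\mathcal C_t=\{Q:t\,\mathrm{KL}(\widehat P_t^k\|Q^k)\le L+(k+3)\log(t+1)\}.$$
The method of types gives $\mathbb P_Q(t\,\mathrm{KL}(\widehat P^k_t\|Q^k)>w)\le(t+1)^{k+1}e^{-w}$ (Cover & Thomas, 2006, § 11.2). Hence these sets cover the true law at all times with probability at least $1-\alpha$. The test stops when $\mathcal C_t$ misses $H$. The plug-in bounds each statistic by its worst value on $\mathcal C_t$.

At $t=\lfloor cL\rfloor$, the laws $\widehat P_t^k$ converge weakly to $P$ almost surely. By joint lower semicontinuity of the divergence, every limit point of members of $\mathcal C_t$ has $\mathrm{KL}(P\|Q)\le1/c$. If $1/c<I$, compactness shows that $\mathcal C_t$ eventually misses $H$. If $1/c<J$, the semicontinuity of the statistics and Fatou's lemma show that the substituted certificate has lower limit at least $G_P(1/c)>1/2$. □

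## B Proof of the square-root law

For a law $P$ with mean $M$ and standard deviation $s>0$, put $U_P(x)=x-M-\frac\kappa{2s}\{(x-M)^2-s^2\}$. Expanding, as in CRB § A.3, gives
$$\mathrm{Cert}(Q)=\mathrm{Cert}(P)+\mathbb E_QU_P+\frac\kappa{2s}\big\{(\sqrt{V_Q}-s)^2+(M_Q-M)^2\big\}.\tag{10}$$
With $y=s/\kappa$, the quadratic $U_P$ has roots $M+(1\pm\gamma)y$ and leading coefficient $-1/(2y)$.

Let $w\le s$ be the standard deviation of $(X-M)^2$. Since $V_Q\le\mathbb E_Q(X-M)^2$, Lemma 1(i) gives, also when $s=0$,
$$G_P(0)-G_P(\eta)\le\sqrt{2\eta}\,s+\eta+\kappa\Big(\sqrt{s^2+\sqrt{2\eta}\,w+\eta}-s\Big).\tag{11}$$
The right side is at most $(2+\kappa)\sqrt\eta$ for $\eta\le1$. For $s$ bounded away from zero, it equals $\sqrt{2\eta}\{s+\kappa w/(2s)\}+O(\eta)$. If $U_P=0$ almost surely, then $\kappa w/(2s)=s$.

**Lower bound.** The law (2) has $M=1-(\gamma+1)y$ and $s=\kappa y$, so its certificate is $1/2+\epsilon$. Its quadratic is $U(x)=(x-a)(1-x)/(2y)$. By (10), $\epsilon+\mathbb E_QU\le0$ on $H$. The factor (3) equals $1+(2y/a)(\epsilon+U)$. It is concave and positive at both endpoints, so it is a constant bet. Its growth rate is $g=\log(1+2y\epsilon/a)\sim\epsilon/\gamma^2$.

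Now vary $p$ with the atoms fixed. Both $M$ and $\kappa s$ have derivative $1-a$ at the value of $p$ in (2). The divergence ball allows a change of $(1+o(1))\sqrt{2\eta p(1-p)}$ in either direction. Lowering $p$ for the mean and raising it for the variance matches (11), so
$$G_P(0)-G_P(\eta)\sim2s\sqrt{2\eta}\quad(\eta\downarrow0),\tag{12}$$
uniformly for small $\epsilon$. Hence $J\sim\epsilon^2/(8s^2)$. Since $s\to\kappa/\{2\gamma(\gamma+1)\}$, we get $g/\sqrt J\to A_\rho$. Choose $\epsilon$ so that $J\ge1/n$ and $J\sim1/n$.

**Upper bound.** We always have $I\le\log2$, because $(P+\delta_0)/2\in H$. Laws with $J$ bounded away from zero therefore have bounded speed-up. Since $I/(J\sqrt n)\le I/\sqrt J$, it suffices to prove $\limsup I_k/\sqrt{J_k}\le A_\rho$ for laws $P_k$ with $J_k\to0$.

Passing to a subsequence, assume $P_k\to P$ weakly. By (11), the margins $\epsilon_k=\mathrm{Cert}(P_k)-1/2$ are $O(\sqrt{J_k})$, so $\mathrm{Cert}(P)=1/2$. There are three cases.

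*Case 1: $s=0$.* Mix $P_k$ with $\delta_0$ at weight $c\epsilon_k$, for any fixed $c>0$. The mean falls and the variance rises by $(c/4+o(1))\epsilon_k$. Both the old and new standard deviations tend to zero, so their difference divided by $\epsilon_k$ diverges. The mixture is eventually in $H$, and $I_k\le-\log(1-c\epsilon_k)$. Thus $I_k=o(\epsilon_k)$.

*Case 2: $s>0$ and $v=\mathbb E_PU_P^2>0$.* Put $dQ_k=(1-2\epsilon_kU_{P_k}/v)\,dP_k$. By (10), $\mathrm{Cert}(Q_k)=1/2-(1+o(1))\epsilon_k$. Hence $I_k\le\mathrm{KL}(P_k\|Q_k)=O(\epsilon_k^2)$.

In these two cases $I_k/\sqrt{J_k}\to0$.

*Case 3: $s>0$ and $U_P=0$ almost surely.* Then $P$ charges both roots. As $M=1/2+\kappa^2y$, they are
$$a=\tfrac12+\gamma(\gamma-1)y,\qquad b=\tfrac12+\gamma(\gamma+1)y\le1.$$
We have $U_P(0)=-ab/(2y)$. By (10), mixing $P_k$ with $\delta_0$ at weight $c\epsilon_k$ eventually reaches $H$ whenever $c>2y/(ab)$. So $\limsup I_k/\epsilon_k\le2y/(ab)$. By (11), $\limsup\epsilon_k/\sqrt{J_k}\le2\sqrt2\,\kappa y$. The product $4\sqrt2\,\kappa(y/a)(y/b)$ increases with $y$ and equals $A_\rho$ when $b=1$. □

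## C Proof of the sharp law on uniform grids

### C.1 Local estimates

We work on the logit scale $u=u(\ell)=1/(1+e^{-\ell})$ and put $\omega(\ell)=T'(u)\sqrt{u(1-u)}$. Since $T'(u)=\exp\{-\rho\Phi^{-1}(u)-\rho^2/2\}$,
$$(\log\omega)'(\ell)=\frac12-u-\rho\,\frac{u(1-u)}{\Phi'(\Phi^{-1}(u))}.$$
By Mills' inequality, the last term is bounded and vanishes as $|\ell|\to\infty$. Thus $\log\omega$ and $\log T'(u(\ell))$ are Lipschitz, and $(\log\omega)'\to\mp1/2$ as $\ell\to\pm\infty$. In particular, $\omega$ is bounded and $\omega(\ell)=e^{-|\ell|/2+o(|\ell|)}$. Also $T(u)=u^{1+o(1)}$ and $T'(u)=u^{o(1)}$ as $u\downarrow0$.

Let $v=\psi_\eta(u)$ and suppose $\eta/\{u(1-u)\}\to0$. Lemma 1(i) gives $v-u=o(u(1-u))$. Hence $w(1-w)\sim u(1-u)$ on $[u,v]$ and $T'(v)\sim T'(u)$. By (8), $(v-u)^2\sim2\eta u(1-u)$ and $\partial_\eta v=v(1-v)/(v-u)$. Therefore, uniformly in this limit,
$$\partial_\eta T(\psi_\eta(u))\sim\frac{\omega(\ell)}{\sqrt{2\eta}},\qquad T(\psi_\eta(u))-T(u)\sim\sqrt{2\eta}\,\omega(\ell).\tag{13}$$

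### C.2 Upper bound

Prop. 3 gives $\Gamma(n)\le\log\sqrt n+O(1)$. It remains to prove, for each $\beta\in(0,1)$ and uniformly in $P$, that
$$I/J\le(1+\beta)^3\log K+O_{\beta,\rho}(1).\tag{14}$$
Put $\eta=J$, $\eta'=(1+\beta)\eta$ and $u_i=F_P(b_i)$. Call $i$ *central* if $u_i(1-u_i)\ge C\eta$, and write $\ell_i$ for the logit of $u_i$. Choose $C=C(\beta,\rho)>4$ so large that $(1-2/\sqrt C)^{-2}\le1+\beta$, and that (13) holds within a factor 2 at central indices for all radii up to $2\eta$.

**Discarding weak indices.** Let $\omega^*$ be the largest $\omega(\ell_i)$ over central indices, if there are any. Discard the central indices with $\omega(\ell_i)<\beta\omega^*/(12K)$, and retain all other indices. Let $F_Q(x)$ be the maximum of $F_P(x)$ and the values $\psi_{\eta'}(u_i)$ over retained $i$ with $b_i\le x$.

Compare $\sum_iT(F_Q(b_i))$ with $\sum_iT(\psi_\eta(u_i))$. By (13), the discarded indices lose at most $2\sqrt{2\eta}\,\beta\omega^*/12$ in total. The index attaining $\omega^*$ gains at least $\beta\sqrt\eta\,\omega^*/4$, which is larger. No retained index loses. Hence $Q\in H$.

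Now $h_y(u,v)$ decreases in $u$ and $h_y(u,u)\le0$. So (5) gives
$$I\le\int_0^2\max_{i\text{ retained}}h_y(u_i,\psi_{\eta'}(u_i))_+\,dy.$$
By Lemma 1(i) and (6), every noncentral index has $h_y\le(2\sqrt C+2)\eta$. Together they contribute $O(\eta)$.

**The cost of an interval.** Consider a group of central indices with extreme levels $u_-\le u_+$ and logits $\ell_-\le\ell_+$. For $y<1$, Lemma 1(ii) and (6) bound their integrand by
$$\eta'+\min\Big\{\sqrt{2\eta'u_+},\frac{\eta'}{2z}\Big\}\mathbf 1\Big\{z\le\sqrt{2\eta'/u_-}\Big\}.$$
Since $|dy|\le dz$, its integral over $y\in(0,1)$ is at most $\frac{\eta'}4\log(u_+/u_-)+O(\eta)$. For $y>1$ the same bound holds with $1-u$ in place of $u$. There the indicator forces $z\le2/\sqrt C$, so $dy\le(1+\beta)\,dz$. The group thus contributes at most
$$(1+\beta)\frac{\eta'}4(\ell_+-\ell_-)+O(\eta).$$

Choose $R$ so that $|(\log\omega)'|\ge1/\{2(1+\beta)\}$ outside $[-R,R]$. At retained central indices, $\log\omega$ ranges over an interval of length at most $\log(12K/\beta)$. Their logits are therefore covered by $[-R,R]$ and two intervals of length $2(1+\beta)\log(12K/\beta)$. Adding the three groups proves (14).

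### C.3 Lower bound

Fix $\beta\in(0,1/2)$ and put
$$\eta=2/m^2,\quad D=2(1-\beta)\log m,\quad \zeta=m^{-1+\beta/2},\quad \epsilon=2D\zeta\sqrt{2\eta}=4Dm^{-2+\beta/2}.$$

**The law.** For $x_0\in[1/4,3/4]$, let $x(\ell)=x_0+\zeta\int_{-D}^\ell d\ell'/\omega(\ell')$. Let $P$ be the law of $x(Y)$, where $Y$ is a standard logistic variable clipped to $[-D,D]$. Its support has width at most $m^{-\beta/2+o(1)}$. We have $F_P(x(\ell))=u(\ell)$ for $-D\le\ell<D$, and $F_P\in\{0,1\}$ elsewhere.

The certificate equals $x_0+o(1)$ and is nondecreasing in $x_0$. It jumps only when one of the two atoms crosses a grid point, by at most $2T(e^{-D})/K\le m^{-3+2\beta+o(1)}=o(\epsilon)$. We can therefore choose $x_0$ with $\mathrm{Cert}(P)-1/2\sim\epsilon$.

Let $\mu$ be the measure $\omega(\ell)\nu(dx)/\zeta$, written in the coordinate $\ell\in[-D,D)$. For $K=\infty$ it is Lebesgue measure. For finite $K$, consecutive grid points satisfy $\int_{\ell_i}^{\ell_{i+1}}d\ell/\omega=1/(K\zeta)\le m^{-\beta/2}$. Their spacing thus tends to zero uniformly, and $\mu\{\ell_i\}\sim\ell_{i+1}-\ell_i$. In both cases
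$$\mu([-D,D))\sim2D,\qquad \sup_\ell\int e^{-|\ell-\ell'|/2}\mu(d\ell')\le4+o(1).\tag{15}$$

**The plug-in rate.** Every level $u=F_P(x)\in(0,1)$ has $u(1-u)\ge e^{-D}/4\gg\eta$, so (13) applies. For fixed $c>0$, the points with $F_P=0$ contribute at most $T(c\eta)=m^{-2+o(1)}=o(\epsilon)$ to $G_P(0)-G_P(c\eta)$. Those with $F_P=1$ contribute nothing. By (15),
$$G_P(0)-G_P(c\eta)\sim\sqrt c\,\epsilon.\tag{16}$$
Hence $J\sim\eta$, and eventually $J\ge1/m^2\ge1/n$.

**The bet.** Take tangent points $u_x=\max\{F_P(x),\eta\}$, with $T'(1)=0$, and set
$$W(X)=\int\big[1-T(u_x)-T'(u_x)(\mathbf 1\{X\le x\}-u_x)\big]\nu(dx)-\tfrac12.$$
Concavity of $T$ gives $\mathbb E_QW\le\mathrm{Cert}(Q)-1/2\le0$ on $H$. Under $P$ the tangent is exact except where $F_P=0$, and there its error is at most $T(\eta)$. So $\mathbb E_PW\sim\epsilon$. On all of $[0,1]$ we have $|W-\mathbb E_PW|\le T'(\eta)=m^{o(1)}$.

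The indicators at logits $\ell$ and $\ell'$ have correlation $e^{-|\ell-\ell'|/2}$. By (15),
$$\mathbb E_PW^2=\zeta^2\iint e^{-|\ell-\ell'|/2}\,d\mu\,d\mu+(\mathbb E_PW)^2\le(8+o(1))D\zeta^2.$$
Take the stake $\lambda=\epsilon/(8D\zeta^2)=m^{-\beta/2}/2$. Then $\sup|\lambda W|\to0$, so $1+\lambda W$ is a constant bet. Its growth rate satisfies
$$g\ge\lambda\mathbb E_PW-\big(\tfrac12+o(1)\big)\lambda^2\mathbb E_PW^2\ge(1-o(1))\frac{\epsilon^2}{16D\zeta^2}=(1-o(1))\frac{D\eta}2.$$
Thus $I/J\ge g/J\ge(1-\beta-o(1))\log m$. Letting $\beta\downarrow0$ completes the proof of Prop. 4. □

## D Proof of the fixed-level separation

Use the laws and bets of § B and § C.3, with $\beta\downarrow0$ slowly in the latter. They satisfy $g/J\sim\Gamma(n)$. The log-factors are $o(1)$ on the support of $P$, so Wald's identity bounds the bet's mean stopping time by $(L+o(1))/g$.

Let $\epsilon_P=\mathrm{Cert}(P)-1/2$. By (12) or (16), eventually $G_P(0)-G_P(5J)>2\epsilon_P$. Each certificate is a sum of one term per statistic, read as an integral when $K=\infty$. Choose laws $Q_i$ with $\mathrm{KL}(P\|Q_i)\le5J$ such that moving statistic $i$ from $P$ to $Q_i$ lowers its term by $d_i\ge0$, and $d=\sum_id_i\ge2\epsilon_P$.

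Let $E_i$ be the event that the $i$th bound excludes $Q_i$ by time $t$. Since $\mathbb P_{Q_i}(E_i)\le\alpha$, data processing gives $\mathbb P_P(E_i)L-\log2\le5tJ$.

Suppose the plug-in covers $P$ and stops by time $t$. Every term then has nonnegative loss, and term $i$ loses at least $d_i$ unless $E_i$ occurs. The total loss is below $\epsilon_P\le d/2$, so $\sum_id_i\mathbf 1_{E_i}>d/2$. Markov's inequality yields
$$\mathbb P_P(N\le t)\le\alpha+\frac{2(5tJ+\log2)}L.$$
For $\alpha\le10^{-3}$ and $t\le L/(40J)$, this is below $1/2$. The median is therefore at least $L/(40J)$, which proves Prop. 6. □

## E Limitations

The sharp constants concern the limit $\alpha\downarrow0$, taken before $n$ and $K$ grow. At fixed α and $K=\infty$ a gap remains: Prop. 6 gives a speed-up of order $\log n$, while Prop. 7 allows order $\log^2n$. We do not claim that the additive constant in Prop. 3 is optimal. The extremal laws are constructed, and we run no experiments, so the results do not predict typical gains on trained classifiers. We count model evaluations only. Procedures that inspect the noise vectors or choose their own queries lie outside the model.
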